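# Nearly linear time for smooth memoryless averaging algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olshevsky and Tsitsiklis proved that a smooth averaging algorithm storing one real number per agent needs on the order of $n^2$ rounds to reduce the *relative* error on a line of $n$ agents. We ask what happens when the inputs lie in $[0,1]$ and the average is wanted to *absolute* accuracy $\epsilon$. We show that nonlinearity can then replace memory. Every 2-connected graph admits a real-analytic, order-preserving, time-invariant rule with scalar states that needs only $O(n\log^2(1/\epsilon))$ rounds. On the one-way ring, where linear rules need $\Omega(n^2\log(1/\epsilon))$ rounds, the optimal time over all continuous rules is $\Theta\big(n\log(1/\epsilon)\min\{n,\log(1/\epsilon)\}\big)$.

## I. Introduction

This paper examines whether nonlinear updates can make distributed averaging faster when each agent remembers only its current value.

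The lower bound of Olshevsky and Tsitsiklis [1] suggests that they cannot. A differentiable rule is nearly linear close to consensus, so it inherits the slow modes of its linearization. However, the initial conditions supplied by this argument are arbitrarily close to consensus. A user who wants the average to a given number of digits would regard them as already solved. We ask whether the obstruction survives for such a user.

### A. Background and basic definitions

**Local averaging algorithms:** Agents $1,\dots,n$ are the nodes of a fixed graph and update their values by $x(t+1)=f(x(t))$. The map $f:\mathbb R^n\to\mathbb R^n$ is continuous, and $f_i$ depends only on the values of $i$ and of the neighbors that $i$ hears. We require $x(t)\to\bar x\mathbf 1$ for every $x(0)$, where $\bar x$ is the initial average. As in Theorem 1 of [1], the rule may depend on the graph, and an agent knows which neighbor sent which value. The rule is *order-preserving* if $x\le y$ implies $f(x)\le f(y)$, entrywise.

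**Convergence time:** We write
$$\langle u\rangle=\frac1n\sum_iu_i,\qquad \langle u,v\rangle=\frac1n\sum_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,$$
and $V(x)=\|x-\langle x\rangle\mathbf 1\|^2$. Let $T(\epsilon)$ be the least $T$ such that
$$V(x(t))\le\epsilon^2\quad\text{for all }t\ge T\text{ and all }x(0)\in[0,1]^n.$$
Throughout, $n\ge3$ and $0<\epsilon\le1/16$. Matrix norms are spectral norms, scalar functions act on vectors entrywise, and $c,C$ denote positive absolute constants.

**Remark:** To bring every individual agent within $\epsilon$ of the average, replace $\epsilon$ by $\epsilon/\sqrt n$.

### B. Examples

1. *Linear rules.* Let $P$ be an irreducible doubly stochastic matrix, and put
$$L=I-P,\qquad \gamma=\min\{\|Lv\|:\ \langle v\rangle=0,\ \|v\|=1\}\in(0,2].$$
Chatterjee [2] showed that $1/\gamma$ is the time scale on which *time averages* of the Markov chain converge. The lazy chain itself can take order $1/\gamma^2$ steps to mix. This happens on the *one-way ring*, where agent $i$ hears only agent $i-1$ (mod $n$). Gerencsér [3] proved that, even on the two-way ring, every doubly stochastic chain has mixing time $\Omega(n^2)$.

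2. *Rules with memory or a clock.* Lifting [4], [5] removes diffusive behavior by enlarging the state. With an extra register, Olshevsky [6] obtains time $O(n\log(1/\epsilon))$ on every connected graph. Time-dependent weights give finite-time convergence [7]. These schemes fall outside the definition above.

3. *Nonlinear transmissions.* Each agent broadcasts $g(x_i)$ for some scalar function $g$, and
$$x(t+1)=x(t)-L\,g(x(t)).\tag{1}$$
Liu and Chen [8] studied a continuous-time version and reported a speedup in simulations. Dasarathan et al. [9] studied a noisy version on undirected graphs and found that bounded transmissions slow convergence. We know of no earlier proof that the choice of $g$ can improve the scaling with $n$.

### C. Our contribution

We construct a function $g$, independent of $P$, for which (1) reaches accuracy $\epsilon$ in $O(\gamma^{-1}\log^2(1/\epsilon))$ rounds. Thus the values themselves converge on the time scale of time averages, although no agent stores a time average. We then show that every 2-connected graph carries a matrix $P$ with $\gamma\ge1/n$. Finally, we prove a matching lower bound on the one-way ring. There, the order $n^2\log(1/\epsilon)$ is correct only when at least order $n$ digits are requested.

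The mechanism comes from conservation laws. On the one-way ring, (1) is the upwind scheme for $u_t+g(u)_\xi=0$. Periodic solutions of this equation decay like $1/t$ for uniformly convex $g$ [10], and they decay whenever $g$ is affine on no interval [11]. Marconi [12] bounds their oscillations in terms of the distance of $g$ from affine functions. Those results concern a given flux in the continuum. Here the flux is optimized, the derivative is replaced by an arbitrary matrix $L$, and both bounds are proved for the discrete system.

## II. Formal statements and proofs of the main results

Fix $\Lambda=10^{10}$; we make no attempt to obtain practical constants. Given $\beta_1\ge\beta_2\ge\dots\ge0$ with $\sum_k\beta_k\le1/4$, define
$$g(y)=\frac y2+\sum_{k\ge1}\beta_k\,\frac{\sin(2\pi\Lambda^ky)}{2\pi\Lambda^k}.\tag{2}$$
This function is odd and continuously differentiable, with $1/4\le g'\le3/4$.

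**Theorem 1.** *Let $K$ be the least integer with $\Lambda^{-K}\le\epsilon/48$. Suppose that $\beta_K>0$ and that $\beta_k\le4\beta_{k+1}$ for $k<K$. For every irreducible doubly stochastic $P$, Eqs. (1)–(2) define an order-preserving local averaging algorithm on the graph of $P$, and*
$$T(\epsilon)\le\frac{C}{\gamma\beta_K}\log\frac1\epsilon.$$
*In particular:*

*(a) Taking $\beta_k=1/(4K)$ for $k\le K$ and $\beta_k=0$ otherwise gives a real-analytic rule with $T(\epsilon)\le C\gamma^{-1}\log^2(1/\epsilon)$.*

*(b) Taking $\beta_k=1/\big(10(k+1)\log^2(k+1)\big)$ gives a single $C^1$ function with $T(\epsilon)\le C\gamma^{-1}\log^2(1/\epsilon)\,(\log\log(1/\epsilon))^2$ for all $P$ and all $\epsilon$.*

**Theorem 2.** *Every 2-connected undirected graph on $n$ nodes carries a doubly stochastic $P$ with $\gamma\ge1/n$, whose nonzero off-diagonal entries lie on edges. Hence, for each $\epsilon$, it admits a real-analytic, order-preserving local averaging algorithm with $T(\epsilon)\le Cn\log^2(1/\epsilon)$.*

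**Theorem 3.** *Let $n\ge10^6$. Every local averaging algorithm on the one-way ring satisfies*
$$T(\epsilon)\ge c\,n\log\frac1\epsilon\,\min\Big\{n,\log\frac1\epsilon\Big\}.$$
*For each $n$ and $\epsilon$, a real-analytic rule attains this bound up to an absolute constant factor.*

**Remark:** The linearization argument of [1] applies on the one-way ring. By Lemma 5 below, the derivative of a differentiable rule at $\mathbf 0$ has an eigenvalue $1-s+se^{2\pi\mathrm i/n}$ with $s\in[0,1]$, whose modulus is at least $\cos(\pi/n)$. Relative accuracy $\epsilon$ therefore costs $\Omega(n^2\log(1/\epsilon))$ rounds, and for linear rules so does absolute accuracy. Theorem 3 separates the two notions for nonlinear rules.

**Remark:** The square of a connected graph is 2-connected. If agents can hear nodes at distance two, Theorem 2 therefore covers every connected graph, including the line. Section II-D shows that it fails on the line with one-hop messages.

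### A. Proof of Theorem 1

The idea is to cut the range of values into thin layers. A layer on which $g$ has slope about $p$ evolves approximately by $I-pL$, so different layers run the same Markov chain at different speeds. This decorrelates them. But two layers of one vector are positively correlated as long as there are agents both above and below them. The values must therefore concentrate.

Write $f(x)=x-Lg(x)$ and $N_a(x)=\langle(x-a)_+\rangle$. For a closed interval $U$, let $[y]_U$ be the point of $U$ nearest to $y$; we call this *clipping* to $U$. The first lemma is a form of the discrete entropy inequality of Crandall and Majda [13].

**Lemma 1.** *The map $f$ is an order-preserving local averaging algorithm. Both $V$ and every $N_a$ are nonincreasing along trajectories. For $U=[a,a+h]$,*
$$\sum_{t\ge0}\Big\langle\big|[x(t+1)]_U-f([x(t)]_U)\big|\Big\rangle\le2N_a(x(0)).\tag{3}$$

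*Proof.* Since $f(x)=(x-g(x))+Pg(x)$, the map preserves order, preserves the average, and fixes constant vectors. Writing differences of $g$ as chord slopes times differences of $x$ gives $x(t+1)=W(t)x(t)$, with $W(t)$ stochastic and $W(t)\ge(I+P)/4$ entrywise. Products of $n$ such matrices have entries bounded away from zero, so $x(t)\to\bar x\mathbf 1$.

Let $\vee$ denote the entrywise maximum. By order preservation,
$$D_a(x):=f(x\vee a)-f(x)\vee a\ge0,\qquad\text{and}\qquad \langle D_a(x)\rangle=N_a(x)-N_a(f(x)).$$
Thus $N_a$ is nonincreasing. So is $\langle(a-x)_+\rangle=N_a(x)+a-\bar x$, and hence so is
$$V(x)=2\int_{\bar x}^\infty N_a(x)\,da+2\int_{-\infty}^{\bar x}\langle(a-x)_+\rangle\,da.$$

Every scalar function $\varphi$ satisfies $\varphi([y]_U)=\varphi(y\vee a)-\varphi(y\vee(a+h))+\varphi(a+h)$. Using this for $g$ and for the identity gives
$$[f(x)]_U-f([x]_U)=D_{a+h}(x)-D_a(x).$$
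Summing along the trajectory and using $N_{a+h}\le N_a$ proves (3). ∎

Let $\Pi=I-\mathbf 1\mathbf 1^T/n$.

**Lemma 2.** *Let $p,q\in[1/4,3/4]$ with $|p-q|\ge\beta>0$, and let $S\ge1$. Put $A=I-pL$, $B=I-qL$, and*
$$M=\sum_{t\ge0}(1-1/S)^t(A^T)^tB^t\,\Pi.$$
*Then:*

1. $\Pi=M-A^TMB+S^{-1}A^TMB$.
2. *The absolute row and column sums of $M$ are at most $2S$.*
3. $\|ML\|\le9/\beta$, $\ \|L^TM\|\le9/\beta$, *and* $\|M\|\le9/(\beta\gamma)$.

*Proof.* Part 1 follows by shifting the series, since $\Pi$ commutes with $B$. Each $(A^T)^tB^t$ is doubly stochastic, which gives part 2 and $\|M\|\le S$. Consequently $\|M-A^TMB\|\le2$.

Let $E=L+L^T$. Then $E-L^TL=I-P^TP\succeq0$, so
$$I-A^TA=pE-p^2L^TL\succeq\tfrac3{16}E\succeq\tfrac3{16}L^TL.$$
Telescoping gives $\sum_t\langle A^tu,EA^tu\rangle\le\frac{16}3\|u\|^2$. The same holds with $B$ in place of $A$, and with $L^TL$ in place of $E$. Now
$$L^TM+ML=\sum_t(1-1/S)^t(A^T)^tEB^t\Pi,$$
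and $L^TML$ is the same sum with $L^TL$ in place of $E$. By Cauchy–Schwarz, both have norm at most $16/3$. Expanding $A^TMB$ gives
$$(q-p)ML=(M-A^TMB)-p(L^TM+ML)+pq\,L^TML,$$
whose norm is at most $2+4+3=9$. The bound on $L^TM$ follows in the same way. Finally, $M\mathbf 1=0$, and $L$ is invertible on $\mathbf 1^\perp$ with inverse of norm $1/\gamma$. ∎

The matrix $M$ plays the role of the interaction functionals used for one-dimensional conservation laws; see [14]. Let $F_t(y)$ be the fraction of agents with $x_i(t)>y$.

**Lemma 3.** *Let $U=[a,a+h]$ and $U'=[a',a'+h]$, with $h>0$ and $a+h\le a'$. Let $p,q,\beta$ be as in Lemma 2, and let $0<\delta\le1$. Suppose that*
$$|g(y)-g(a)-p(y-a)|\le\delta\beta h\ \text{ on }U,\qquad |g(y)-g(a')-q(y-a')|\le\delta\beta h\ \text{ on }U'.$$
*Then, for every trajectory and every $\tau$,*
$$\sum_{t<\tau}F_t(a'+h)\big(1-F_t(a)\big)\le27\delta\sum_{t<\tau}F_t(a)+\frac{12\,N_a(x(0))}{\delta\beta\gamma h}.$$

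*Proof.* Apply Lemma 2 with $S=1/(\delta\beta\gamma)\ge1$. At time $t$, set
$$u=[x]_U-a,\quad v=[x]_{U'}-a',\quad u^*=f([x]_U)-a,\quad v^*=f([x]_{U'})-a',$$
and let $Q(t)=\langle u,Mv\rangle$ and $F=F_t(a)$. All four vectors have entries in $[0,h]$ and average at most $hF$. Their norms are therefore at most $h\sqrt F$.

By hypothesis, $u^*=Au-Le$ and $v^*=Bv-Le'$, where $e,e'$ have entries of size at most $\delta\beta h$ and vanish wherever $x_i\le a$. Thus $\|e\|,\|e'\|\le\delta\beta h\sqrt F$. Part 1 of Lemma 2 gives
$$\langle u,\Pi v\rangle=Q(t)-\langle u^*,Mv^*\rangle-\langle e,L^TMv^*\rangle-\langle Au,MLe'\rangle+S^{-1}\langle Au,MBv\rangle.$$
By part 3, each of the last three terms has size at most $9\delta h^2F$. By part 2,
$$|Q(t+1)-\langle u^*,Mv^*\rangle|\le2Sh\,\big\langle|u(t+1)-u^*|+|v(t+1)-v^*|\big\rangle.$$
By (3), these errors sum to at most $8ShN_a(x(0))$. Also $|Q(t)|\le2Sh\langle u\rangle\le2ShN_a(x(0))$ for every $t$. Telescoping yields
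$$\sum_{t<\tau}\langle u,\Pi v\rangle\le27\delta h^2\sum_{t<\tau}F_t(a)+12ShN_a(x(0)).$$
Finally, $u_i=h$ whenever $v_i>0$. Hence
$$\langle u,\Pi v\rangle=\langle v\rangle\big(h-\langle u\rangle\big)\ge h^2F_t(a'+h)\big(1-F_t(a)\big).\qquad∎$$

**Lemma 4.** *Let $1\le k\le K$ and $\ell=\Lambda^{-k}$, and let $a$ be an integer multiple of $\ell$. The hypotheses of Lemma 3 hold, for suitable $p,q$, with*
$$a'=a+\ell/2,\qquad h=\ell/\sqrt\Lambda,\qquad\beta=\beta_k,\qquad\delta=5/\sqrt\Lambda.$$

*Proof.* Let $g_k$ be (2) with the sum stopped at its $k$th term. Take $p=g_k'(a)$ and $q=g_k'(a')$, which lie in $[1/4,3/4]$. The assumptions on the coefficients give
$$|g_{k-1}''|\le\frac{2\pi\beta_k}{\ell}\sum_{j\ge1}\Big(\frac4\Lambda\Big)^j\le\frac{\beta_k}\ell,\qquad |g_k''|\le\frac{8\beta_k}\ell,\qquad |g-g_k|\le\frac{\beta_k\ell}{2\Lambda}.$$
The $k$th term has derivative $\beta_k$ at $a$ and $-\beta_k$ at $a'$. Therefore $p-q\ge2\beta_k-\beta_k/2\ge\beta_k$. On either interval, Taylor's formula bounds the error by $4\beta_kh^2/\ell+\beta_k\ell/\Lambda=\delta\beta_kh$. ∎

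**Proof of Theorem 1:** Let $x(0)\in[0,1]^n$, so that all iterates stay in $[0,1]^n$. Put $\rho=2\Lambda^{-K}$ and $V_t=V(x(t))$. Let $G_t^\pm(r)$ be the fraction of agents with $\pm(x_i(t)-\bar x)>r$.

Given $r\in[\rho,1]$, take the least $k\ge1$ with $2\Lambda^{-k}\le r$. Then $k\le K$, and $\ell=\Lambda^{-k}$ satisfies $2\ell\le r<2\Lambda\ell$. Choose a multiple $a$ of $\ell$ with $\bar x+r\in[a,a+\ell]$. This interval lies in $[\bar x+r/2,\bar x+2r]$, so Lemmas 3 and 4 give
$$\sum_{t<\tau}G_t^+(2r)\big(1-G_t^+(r/2)\big)\le\frac{135}{\sqrt\Lambda}\sum_{t<\tau}G_t^+(r/2)+\frac{5\Lambda^2}{\gamma\beta_K}\,\frac{N_{\bar x+r/2}(x(0))}r.$$
This also holds for $r>1$, where the left side vanishes. Since $g$ is odd, $-x(t)$ is a trajectory too, which gives the corresponding inequality for $G_t^-$. Define
$$\Phi_t^\pm=\int_0^\infty r\,G_t^\pm(2r)\big(1-G_t^\pm(r/2)\big)\,dr.$$
Add the two inequalities, multiply by $r$, and integrate over $r\ge\rho$. The range $r<\rho$ contributes at most $\rho^2/2$ to $\Phi_t^++\Phi_t^-$, so
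$$\sum_{t<\tau}(\Phi_t^++\Phi_t^-)\le\frac{270}{\sqrt\Lambda}\sum_{t<\tau}V_t+\frac{5\Lambda^2}{\gamma\beta_K}V_0+\frac{\tau\rho^2}2.\tag{4}$$

We claim that $\Phi^++\Phi^-\ge V/144$ at each time. Let $V^\pm=\langle(x-\bar x)_\pm^2\rangle$, so that $\int_0^\infty rG^\pm(2r)\,dr=V^\pm/8$. Let $w=\langle(x-\bar x)_+\rangle=\langle(x-\bar x)_-\rangle$. By symmetry, assume $G^+(0)\le1/2$. Then $\Phi^+\ge V^+/16$, and Cauchy–Schwarz gives $w^2\le V^+/2\le8\Phi^+$. Markov's inequality gives $G^-(r)\le w/r$, and therefore
$$\Phi^-\ge\frac12\int_{4w}^\infty rG^-(2r)\,dr\ge\frac{V^-}{16}-w^2.$$
Hence $9\Phi^++\Phi^-\ge V/16$, proving the claim.

Since $270/\sqrt\Lambda<1/288$, the first term on the right of (4) can be absorbed into the left. As $V_t$ is nonincreasing, we obtain
$$V_\tau\le\tfrac12V_0+144\rho^2\qquad\text{for }\tau=\big\lceil2880\Lambda^2/(\gamma\beta_K)\big\rceil.$$
Iterating gives $V_{j\tau}\le2^{-j}+288\rho^2\le2^{-j}+\epsilon^2/2$. Take $j=\lceil\log_2(2/\epsilon^2)\rceil$. Both sequences in (a) and (b) satisfy the hypotheses, and $K=O(\log(1/\epsilon))$. **q.e.d.**

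### B. Proof of Theorem 2

We route a unit flow through the graph so that every route is traversed in expected time at most $n$.

By the theorem of Lempel, Even and Cederbaum [15], the nodes of a 2-connected graph can be numbered so that $\{1,n\}$ is an edge and every other node has both a lower and a higher neighbor. In particular, every node and every increasing path is contained in an increasing path from $1$ to $n$.

For a random increasing path from $1$ to $n$, let $\phi_i$ be the probability that it visits $i$. Choose its distribution to maximize $\sum_i\log\phi_i$, as in proportionally fair routing [16]. All $\phi_i$ are then positive. Moving probability toward a fixed path $\pi$ cannot increase the objective, so differentiation gives
$$\sum_{i\in\pi}\frac1{\phi_i}\le n\qquad\text{for every increasing path }\pi\text{ from }1\text{ to }n.\tag{5}$$

For $i<j$, let $P_{ij}$ be the probability that the random path steps from $i$ to $j$. Set $P_{ii}=1-\phi_i$ and $P_{n1}=1$, with all other entries zero. Since $\phi_1=\phi_n=1$, this matrix is doubly stochastic, and it is irreducible.

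The chain $P$ follows an increasing path until it hits $n$. The chain $P^T$ follows a decreasing path to $1$ and then moves to $n$. Conditionally on its route, either chain spends expected time $1/\phi_i$ at each visited node $i$. By (5), both hit $n$ in expected time at most $n$ from every start.

Let $H$ be the inverse of the matrix obtained by deleting the last row and column of $L$. It is nonnegative, and its row and column sums are these hitting times. Thus $\|H\|\le n$. The first $n-1$ entries of $v-v_n\mathbf 1$ are obtained by applying $H$ to the first $n-1$ entries of $Lv$. For $\langle v\rangle=0$, it follows that
$$\|v\|\le\|v-v_n\mathbf 1\|\le n\|Lv\|.$$
So $\gamma\ge1/n$, and Theorem 1(a) applies. **q.e.d.**

### C. Proof of Theorem 3

We first show that every rule on the one-way ring has the form (1). We then find many nested intervals on which $g$ is almost affine. On each of them, a sharp transition between low and high values stays sharp for a long time. A comparison argument shows that one initial condition suffers all these delays in succession.

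**Lemma 5.** *Every local averaging algorithm on the one-way ring has the form*
$$f(x)_i=x_i-g(x_i)+g(x_{i-1}),\tag{6}$$
*where $g$ is a function whose chord slopes all lie in $(0,1)$.*

*Proof.* By continuity, constant vectors are fixed, as in [1, Lemma 1]. The trajectories from $x$ and $f(x)$ have the same limit, so $f$ preserves sums.

Write the update as $f_i(x_i,x_{i-1})$, and let $g_i(u)=f_{i+1}(0,u)$. Taking $x_i=u$, $x_{i-1}=v$, and all other entries zero gives
$$f_{i-1}(v,0)+f_i(u,v)+g_i(u)=u+v.$$
Subtracting the case $u=0$ yields $f_i(u,v)=u-g_i(u)+g_{i-1}(v)$. Since $f_i(a,a)=a$, all the $g_i$ equal one function $g$.

Let $\tilde g(y)=y-g(y)$, and take $a\ne a'$. If $g(a)=g(a')$, vectors with entries in $\{a,a'\}$ are fixed. If $\tilde g(a)=\tilde g(a')$, they merely rotate. Both contradict convergence, so $g$ and $\tilde g$ are strictly monotone. Now let $x_i$ be a largest entry. If $g$ were decreasing, then $f(x)_i\ge x_i$. If $\tilde g$ were decreasing, then $f(x)_{i+1}\ge x_i$. In either case the maximum would never decrease. Hence both functions are increasing. ∎

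From now on, $g$ is this arbitrary function. We let (6) act on sequences indexed by $\mathbb Z$, and regard vectors as $n$-periodic sequences. The map preserves order, and $f(x)_i$ lies between $x_{i-1}$ and $x_i$. The *range* of a sequence is the interval from its minimum to its maximum.

A *rising front* is a nondecreasing sequence that is eventually constant in both directions. Its *width* is the number of entries in the interior of its range. The map $f$ takes rising fronts to rising fronts with the same range. *Falling fronts* are negatives of rising fronts. All definitions and arguments transfer to them on replacing $g(y)$ by $-g(-y)$.

For rising fronts, say that $X$ is *steeper* than $Z$ if there are no integers $i,j$ and $r\ge1$ with
$$Z_j<X_i\le X_{i+r}<Z_{j+r}.\tag{7}$$
Comparing fronts by steepness goes back to Kolmogorov, Petrovskii and Piskunov [17].

**Lemma 6.** *Suppose that $X$ is steeper than $Z$.*

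1. *$f(X)$ is steeper than $f(Z)$.*
2. *$X$ is steeper than $[Z]_U$ for every closed interval $U$.*
3. *$[X]_U$ is steeper than $Z$ if $U$ contains the range of $Z$.*
4. *If $Z$ has width $w$, at most $w+1$ entries of $X$ lie in the interior of the range of $Z$.*

*Proof.*

1. Suppose (7) holds for $f(X)$ and $f(Z)$, and shift $Z$ so that $j=i$. By monotonicity of the update, $Z_k<X_k$ for some $k\in\{i-1,i\}$, and $X_{k'}<Z_{k'}$ for some $k'\in\{i+r-1,i+r\}$. Necessarily $k<k'$, a contradiction.
2. If $[Z_j]_U<[Z_{j+r}]_U$, then $Z_j\le[Z_j]_U$ and $[Z_{j+r}]_U\le Z_{j+r}$. So (7) for $[Z]_U$ implies (7) for $Z$.
3. Entries of $[X]_U$ satisfying (7) are interior to $U$, and so were not changed by clipping.
4. Otherwise (7) holds with $r=w+1$ and $j$ the last index at which $Z$ is minimal. ∎

A *schedule* is a sequence of nondegenerate closed intervals $[0,1]\supseteq R_0\supseteq\dots\supseteq R_T$. It determines rising fronts $Z(t)$ as follows: $Z(0)$ has range $R_0$ and width zero, and
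$$Z(t+1)=[f(Z(t))]_{R_{t+1}}.$$
It determines falling fronts $Z'(t)$ in the same way. Call the schedule *admissible* if:

- all these fronts have width at most $n/100$; and
- some point $m$ lies in every $R_t$, at distance at least $|R_t|/8$ from both endpoints.

**Lemma 7.** *For an admissible schedule, some $x(0)\in[0,1]^n$ has $V(x(T))\ge(|R_T|/10)^2$.*

*Proof.* Call a periodic sequence $x$ *unimodal* if, for some $j\le k\le j+n$, it is nondecreasing on $[j,k]$ and nonincreasing on $[k,j+n]$. Extending these two pieces by constants gives its *rising part* $X$ and its *falling part* $X'$.

Let $x$ be unimodal and nonconstant, so that $j<k<j+n$. Then $f(x)$ agrees with $f(X)$ on $[j+1,k]$, and with $f(X')$ on $[k+1,j+n]$. Hence $f(x)$ is unimodal, with a minimum at $j$ or $j+1$ and a maximum at $k$ or $k+1$. Moreover, $f(X)_i=\min x$ for $i\le j$, and $f(X)_i=\max x$ for $i>k$. It follows that
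$$\text{the two parts of }f(x)\text{ are }f(X)\text{ and }f(X'),\text{ clipped to the range of }f(x).\tag{8}$$

Choose $x(0)$ with average $m$, consisting of a block at each endpoint of $R_0$ and at most one intermediate entry between them. Both blocks are nonempty. We prove by induction that the range of $x(t)$ contains $R_t$, and that its parts $X(t),X'(t)$ are steeper than $Z(t),Z'(t)$, respectively. This holds at $t=0$, because (7) requires two entries interior to $R_0$.

Assume it at time $t$. By parts 1 and 2 of Lemma 6, $f(X(t))$ and $f(X'(t))$ are steeper than $Z(t+1)$ and $Z'(t+1)$. By part 4, at most $2(n/100+1)\le n/10$ agents have values in the interior of $R_{t+1}$ at time $t+1$.

If no value were at or above the top of $R_{t+1}$, the average would be at most $\min R_{t+1}+|R_{t+1}|/10<m$, which is impossible. The same reasoning applies at the bottom. So the range of $x(t+1)$ contains $R_{t+1}$. Now (8) and part 3 of Lemma 6 complete the induction.

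At time $T$, at least $9n/10$ agents are at distance at least $|R_T|/8$ from $m$. This gives the claimed bound. ∎

We build a schedule out of phases, each supplied by the next lemma. Put $W=\lfloor n/400\rfloor$.

**Lemma 8.** *Suppose that $g$ is within $2\eta|J|$ of its chord on an interval $J$. Let a rising and a falling front have range $J$ and width at most $W$. Put*
$$\kappa=\frac1{W^2}+\frac{60\eta}W,\qquad\tau=\Big\lfloor\frac1{16\kappa}\Big\rfloor.$$
*There are intervals $J=R_0\supseteq\dots\supseteq R_\tau$ with $|R_\tau|\ge\frac78|J|$ such that, under the updates $Z\mapsto[f(Z)]_{R_{t+1}}$, both fronts keep width at most $4W$.*

*Proof.* Let $s\in[0,1]$ be the slope of the chord. Define $\psi(y)=0$ for $|y|\le W$, $\psi(y)=1$ for $|y|\ge2W$, and $\psi(y)=\sin^2\big(\pi(|y|-W)/(2W)\big)$ in between. Its derivative has Lipschitz constant at most $5/W^2$.

For the rising front, let $d_i=Z_i-Z_{i-1}$ and
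$$\Psi(t)=\sum_id_i(t)\,\psi(i-st).$$
Shift the front so that its initial nonzero increments have indices in $[0,W]$. Then $\Psi(0)=0$.

At time $t$, let $\tilde d_i$ be the increments of $\tilde Z=f(Z)$, and let $\psi_i=\psi(i-s(t+1))$. Let $e_i$ be the value of $g$ minus its chord at $Z_i$. Summation by parts gives
$$\sum_i\tilde d_i\psi_i=\sum_id_i\big((1-s)\psi_i+s\psi_{i+1}\big)-\sum_ie_i(\psi_{i+2}-2\psi_{i+1}+\psi_i).$$
By Taylor's formula, $(1-s)\psi_i+s\psi_{i+1}\le\psi(i-st)+1/W^2$. At most $6W$ of the second differences are nonzero, and each has size at most $5/W^2$. Thus
$$\sum_i\tilde d_i\psi_i\le\Psi(t)+\kappa|J|.$$

Let $i_0,\dots,i_1$ be the integers with $|i-s(t+1)|<2W$. Put $U=[\tilde Z_{i_0-1},\tilde Z_{i_1}]$ and $\lambda_t=|R_t|-|U|$. Clipping $\tilde Z$ to $U$ removes all increments outside these indices and leaves width at most $4W$. The removed increments total $\lambda_t$, and each has weight $\psi_i=1$. Further clipping increases neither the increments nor the width.

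Define $U'$ and $\lambda'_t$ in the same way for the falling front, and set $R_{t+1}=U\cap U'$. Then
$$\lambda_t\le\Psi(t)+\kappa|J|,\qquad \Psi(t+1)\le\Psi(t)+\kappa|J|-\lambda_t.$$
By induction, $\lambda_0+\dots+\lambda_t\le(t+1)\kappa|J|$, and likewise for $\lambda'$. So for $t<\tau$ the intersection is nonempty, with length at least $(1-2(t+1)\kappa)|J|\ge\frac78|J|$. ∎

**Proof of Theorem 3:** For the upper bound, let $P$ be the cyclic shift, for which $\gamma=2\sin(\pi/n)$. Theorem 1(a) gives $O(n\log^2(1/\epsilon))$. The choice $g(y)=y/2$ multiplies $V$ by at most $\cos^2(\pi/n)$ per round and gives $O(n^2\log(1/\epsilon))$. Use the better of the two.

For the lower bound, set $b=\lfloor\log_{16}(1/\epsilon)\rfloor\ge1$ and $\eta=2/b$. We locate almost affine intervals by a slope-increment argument, of the kind used for affine approximation of Lipschitz functions [18].

A *cell of depth $k$* is an interval $[j16^{-k},(j+1)16^{-k}]\subseteq[0,1]$ with $j$ an integer. Let $s(J)$ be the chord slope of $g$ on $J$. Call a cell $J$ *flat* if, for all $r\ge1$, every subcell $J'$ lying $r$ levels deeper satisfies
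$$s(J')\le s(J)+r\eta.$$
A flat cell has two properties.

- *Each of its 16 children has slope at least $s(J)-15\eta$.* Indeed, their slopes average to $s(J)$.
- *Lemma 8 applies to it.* Up to endpoints, a proper initial segment of $J$ is a disjoint union of subcells, at most 15 at each relative depth. Hence $g$ exceeds its chord by at most $\sum_{r\ge1}15\cdot16^{-r}r\eta|J|\le2\eta|J|$. Final segments give the same bound in the other direction.

Start at $J=[0,1]$ with two fronts of width zero. While the depth of $J$ is less than $b$, proceed as follows.

- If $J$ is not flat, move to a subcell, say $r$ levels deeper, whose slope exceeds $s(J)+r\eta$. Clip both fronts to it. No time elapses.
- If $J$ is flat, run the $\tau$ rounds of Lemma 8. The final interval contains the middle half of $J$, which consists of eight children. The two fronts have total width at most $8W$, so one of these children has at most $W$ of their entries in its interior. Move to that child and clip both fronts to it.

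After each move, both fronts have the current cell as their range and have width at most $W$.

Let $\nu$ be the number of phases run. We descend at least $b$ levels, and all slopes lie in $[0,1]$. Therefore
$$1\ge(b-\nu)\eta-15\nu\eta,$$
which gives $\nu\ge b/32$.

Concatenate the phases, starting at the first flat cell and stopping at the end of the last phase. Successive clippings to nested intervals amount to one clipping, so this is a schedule of length $T=\nu\tau$. Its fronts have width at most $4W\le n/100$.

Take $m$ in the last child chosen. It lies in the middle half of every cell $J$ on which a phase was run, and a phase removes at most $|J|/8$ from either end. The schedule is therefore admissible. Since $|R_T|\ge\frac78\,16^{-(b-1)}\ge14\epsilon$, Lemma 7 gives $T(\epsilon)>\nu\tau$.

Finally, $\kappa\le121/(W\min\{W,b\})$ and $W\ge2500$, so $\tau\ge W\min\{W,b\}/3872$. Hence $T(\epsilon)\ge c\,nb\min\{n,b\}$. **q.e.d.**

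### D. A remark on the line

The 2-connectivity assumption in Theorem 2 cannot simply be dropped. On the line, every order-preserving local averaging algorithm has $T(1/16)=\Omega(n^2)$.

To see this, let $E_i=\sum_{j\le i}(f(x)_j-x_j)$. Since sums are preserved, also $E_i=-\sum_{j>i}(f(x)_j-x_j)$. Thus $E_i$ depends only on $(x_i,x_{i+1})$. Evaluating it on a step vector shows that $0\le E_i(a,a')\le a'-a$ for $a\le a'$.

Set the first $\lfloor n/3\rfloor$ entries of $x$ to zero. Choose each later $x_{i+1}\in[x_i,1]$ so that $E_i=3/n$ if possible, and set $x_{i+1}=1$ otherwise. In the second case $E_i<3/n$ by continuity, and all later $E_j$ vanish. At most $n/3$ steps are of the first kind, so at least $n/3-1$ entries equal $0$ and at least $n/3-1$ equal $1$. In the unnormalized $\ell_1$ norm,
$$\|x-\bar x\mathbf 1\|_1\ge n/3-1,\qquad\|f(x)-x\|_1\le6/n.$$
A map preserving order and sums is nonexpansive in $\ell_1$ [19]. Hence $\|x(t)-x\|_1\le6t/n$. Accuracy $1/16$ requires $\|x(t)-\bar x\mathbf 1\|_1\le n/16$, and so $t=\Omega(n^2)$.

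## III. Conclusions

At absolute accuracy, smooth nonlinear updates with one number per agent average in nearly linear time on every 2-connected graph. On the one-way ring, $b$ digits cost order $nb\min\{n,b\}$ rounds, so linearization predicts the right answer only when $b$ is at least of order $n$. Several questions are not settled here.

1. Can a smooth one-hop rule that does not preserve order reach constant absolute accuracy on the line in $o(n^2)$ rounds?
2. Rule (1) moves every layer along the same matrix $P$. How much is gained on graphs such as grids by using different matrices for different layers?
3. Our constants are far too large for applications. Is there a function $g$ with the same asymptotic behavior that outperforms linear rules at moderate $n$?

## References

[1] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv, 2010.

[2] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

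[3] B. Gerencsér, "Markov chain mixing time on cycles," *Stochastic Processes and their Applications*, 2011.

[4] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Annals of Applied Probability*, 2000.

[5] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," *Proceedings of STOC*, 1999.

[6] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM Journal on Control and Optimization*, 2017.

[7] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324.

[8] X. Liu and T. Chen, "Consensus problems in networks of agents under nonlinear protocols with directed interaction topology," arXiv:0804.3628.

[9] S. Dasarathan, C. Tepedelenlioğlu, M. Banavar, and A. Spanias, "Non-linear distributed average consensus using bounded transmissions," arXiv:1302.5371.

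[10] P. D. Lax, "Hyperbolic systems of conservation laws II," *Communications on Pure and Applied Mathematics*, 1957.

[11] E. Yu. Panov, "On a condition of strong precompactness and the decay of periodic entropy solutions to scalar conservation laws," arXiv:1504.00835.

[12] E. Marconi, "Regularity estimates for scalar conservation laws in one space dimension," arXiv:1708.07687.

[13] M. G. Crandall and A. Majda, "Monotone difference approximations for scalar conservation laws," *Mathematics of Computation*, 1980.

[14] F. Golse and B. Perthame, "Optimal regularizing effect for scalar conservation laws," *Revista Matemática Iberoamericana*, 2013.

[15] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs*, Gordon and Breach, 1967.

[16] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, 1998.

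[17] A. N. Kolmogorov, I. G. Petrovskii, and N. S. Piskunov, "A study of the diffusion equation with increase in the amount of substance, and its application to a biological problem," *Bulletin of Moscow University*, 1937.

[18] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geometric and Functional Analysis*, 1999.

[19] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proceedings of the American Mathematical Society*, 1980.
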